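# Linear-Time Local Minimization Stops at Second Order: Tight Oracle Bounds in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose $f:\mathbb R^d\to\mathbb R$ has a Lipschitz gradient and an $L$-Lipschitz Hessian. For fixed $r$ and $\eta$, the FastCubic algorithm of Agarwal, Allen-Zhu, Bullins, Hazan and Ma uses $\mathrm{polylog}(d)$ gradients and Hessian-vector products to find a point that no step of length at most $r$ improves by more than $(1+\eta)Lr^3/6$.

We show that the constant $1/6$ is a sharp threshold for randomized oracle algorithms. For small fixed $r$ and large $d$, reaching $(1-\eta)Lr^3/6$ takes exponentially many queries. It still takes $\Theta(d^2)$ gradients and Hessian-vector products on a subclass whose higher derivatives all have dimension-free bounds.

For every $p\ge3$, we also show that an approximate $p$-th order local minimum costs $\Theta(Kd^{p-1})$ such queries. Here $K$ is the iteration bound of the $p$-th order Taylor method, assumed to lie between a large constant and a small multiple of $d/\log d$. Our main tool is an $\Omega(n^p)$ lower bound on the number of adaptive linear measurements needed to locate a spike in a noisy order-$p$ tensor of side $n$, at any constant signal-to-noise ratio.

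# 1 Introduction

The cubic regularization method of Nesterov and Polyak [13] escapes saddle points by reading the whole Hessian in every iteration. Agarwal et al. [1] discovered that almost all of this reading can be skipped. Their algorithm FastCubic returns a point with
$$\|\nabla f(x)\|\le\varepsilon\quad\text{and}\quad\nabla^2f(x)\succeq-\sqrt{L\varepsilon}\,\mathbf I \tag{1.1}$$
after $\tilde O(\varepsilon^{-7/4})$ gradients and Hessian-vector products, each of which takes linear time in many applications. The exponent $7/4$ is now known to be optimal [19, 20, 21].

In this paper we ask whether the *guarantee* can be improved while the running time stays nearly linear in $d$. As noted in [1], a point satisfying (1.1) need not resemble a true local minimum. It may be a degenerate saddle, such as the origin for $x_1x_2x_3$.

We measure the quality of a point directly. Call $x$ an **$(r,\delta)$-local minimum** if
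$$f(x+h)\ge f(x)-\delta\quad\text{whenever }\|h\|\le r .$$
By Taylor's theorem, (1.1) gives $\delta=(1+\eta)Lr^3/6$ once $\varepsilon$ is small enough. To do better, one would use third derivatives. Automatic differentiation multiplies a third derivative by two vectors in linear time, so one might expect an analogue of FastCubic at third order and beyond. We rule this out in the oracle model.

**Theorem** (informal). *Fix the accuracy parameters, with $r$ small, and let $d$ be large. Count gradients and Hessian-vector products.*

- *Reaching $\delta=(1-\eta)Lr^3/6$ takes $e^{\Omega(d)}$ queries under the assumptions of [1]. It takes $\Theta(d^2)$ queries when all derivatives of order at least two obey suitable dimension-free bounds.*
- *If $p\ge3$, $\|\nabla^{p+1}f\|\le M$ and $f(0)-\inf f\le D$, then reaching $\delta=Mr^{p+1}$ takes*
$$\Theta\left(\frac{D}{Mr^{p+1}}\cdot d^{\,p-1}\right)\text{ queries.}$$

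The second bound is the cost of rebuilding the entire $p$-th derivative in every iteration. FastCubic improves on that strategy enormously when $p=2$, but for $p\ge3$ no algorithm saves more than a constant factor. Section 2 has the formal statements, which also cover oracles for derivatives of any order.

| Paper | Assumption | Guarantee $\delta$ | Queries as $d\to\infty$ |
|---|---|---|---|
| FastCubic [1] | Lipschitz gradient and Hessian | $(1+\eta)Lr^3/6$ | $\mathrm{polylog}(d)$ |
| **this paper** | Lipschitz gradient and Hessian | $(1-\eta)Lr^3/6$ | $e^{\Omega(d)}$ |
| **this paper** | smooth class of Theorem 1, $p=3$, $L=1$ | $(1-\eta)r^3/6$ | $\Theta(d^2)$ |
| **this paper** | smooth class of Theorem 1, $p\ge3$ | $(1-\eta)r^p/p!$ | $\Theta(d^{p-1})$ |
| **this paper** | $M$-Lipschitz $p$-th derivative, $p\ge3$ | $Mr^{p+1}$ | $\Theta\big(\frac{D}{Mr^{p+1}}d^{p-1}\big)$ |

Table 1: Gradients and Hessian-vector products needed for an $(r,\delta)$-local minimum, for small $r$. The first four rows display only the dependence on $d$.

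## 1.1 Related work

**Lower Bounds for Critical Points and Second-Order Points.** Carmon et al. [4] determined the dimension-free complexity of finding critical points from derivatives of all orders. Zhou [20] proved an $\Omega(\varepsilon^{-7/4})$ bound for deterministic first-order methods, and Zhang et al. [19] proved it for randomized ones. Q. Zhou [21] treated Hessian-vector products and finite sums. Wu et al. [18] proved tight dimension-dependent trade-offs between gradients and Hessians. At fixed accuracy, all of these bounds stay bounded as $d$ grows.

**Higher-Order Local Minima.** Anandkumar and Ge [2] converge to third-order local minima in polynomial time. They use the full third derivative, and their guarantees depend on $d$. They also show that fourth order is NP-hard. Cartis, Gould and Toint [5] count evaluations of full derivative tensors at every order. Their optimality measure is the decrease of the degree-$p$ Taylor polynomial on a ball, which differs from ours by at most $Mr^{p+1}/(p+1)!$. These works do not determine how much of each tensor must be read.

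**Query Lower Bounds for Matrices and Tensors.** The closest work in technique is that of Simchowitz, El Alaoui and Recht [17]. They use a planted spike and truncated likelihood ratios to show that an eigenvector requires $\Omega(\log d)$ matrix-vector products. We use the spiked tensor model of Montanari and Richard [11].

Kacham and Woodruff [10] allow general linear measurements, and obtain roughly logarithmic bounds on the number of adaptive rounds. Polynomial lower bounds are known for finding a hidden direction from bandit feedback [8, 16], where the noise is redrawn at each query. To our knowledge, no earlier result forces a fully adaptive algorithm with exact answers to read a constant fraction of a tensor in order to find its spike.

## 1.2 Our Techniques

Our hard function has a degenerate saddle whose $p$-th derivative is a spike $U=u_1\otimes\cdots\otimes u_p$ plus a small Gaussian tensor. Every query is then a linear measurement of this tensor.

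The usual information argument fails here. Measurements that capture a fraction $\omega$ of the energy of $U$ give about $\Gamma^2\omega n$ nats, where $\Gamma$ is the signal-to-noise ratio. That much information might let the next measurements capture a fraction $\Gamma^2\omega$. For matrices this growth really occurs, in the power method. Three observations show that it does not occur for tensors.

The *first observation* is that the transcript says much less about a single factor than about all factors together. If the total information is at most $\iota n$, then the information about $u_1$ is only $O(\Gamma^2\iota^{p-1}n)$, because learning $u_1$ requires a correlation with the product of the other $p-1$ factors.

The *second observation* is that, to first order, only information about single factors helps to aim a measurement. Joint information contributes just $O(\iota^2)$ to the captured energy.

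The *third observation* is that both contributions are superlinear in $\iota$ when $p\ge3$. A stopping time turns this into a barrier that the algorithm is unlikely to cross before making $\Omega(n^p)$ measurements.

Finally, we place many independent saddles in the same coordinates and switch them on one after another. This step uses hidden directions and a soft projection as in [4], and a gate adapted from [3]. Sequential tasks also share coordinates in [18].

# 2 Preliminaries and Main Theorems

For a tensor, $\|\cdot\|_F$ is the Frobenius norm and $\|\cdot\|$ is its norm as a multilinear form on unit vectors. For a symmetric tensor, the latter is attained with all arguments equal. We write $I(\cdot\,;\cdot)$ for mutual information. Constants $c,C$ depend only on $p$ unless we say otherwise. Fix a smooth nondecreasing function $\phi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$.

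**Definition 2.1.** *A **scalar query** names a point and a finite linear combination of partial derivatives of $f$ at that point, of any orders that exist, including zero. It returns the exact value. A **vector query** names $x$ and $v$, and returns $f(x)$, $\nabla f(x)$ and $\nabla^2f(x)v$.*

*The cost of a task on a class of functions is the least number of queries with which an adaptive randomized algorithm succeeds with probability $2/3$ on every member of the class.*

A vector query can be simulated by $2d+1$ scalar queries, so we prove lower bounds for scalar queries only. In each proof we draw $f$ at random and fix the seed of the algorithm. We then show that, with probability above $1/3$, the function is in the class and the algorithm fails.

## 2.1 Main Results

We first record the upper bounds, which are proved in Appendix A.

**Proposition 2.2.** *Let $f(0)-\inf f\le D$.*

*(a) Suppose $\|\nabla^2f\|\le L_2$ and $\nabla^2f$ is $L$-Lipschitz. For fixed $D,L,L_2,r$ and $\eta\in(0,1)$, FastCubic finds an $(r,(1+\eta)Lr^3/6)$-local minimum with $\mathrm{polylog}(d)$ vector queries.*

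*(b) Suppose $\|\nabla^{p+1}f\|\le M$ and $\delta\ge5Mr^{p+1}/(p+1)!$. An $(r,\delta)$-local minimum can be found with $C(1+D/\delta)d^p$ scalar queries, or with $C(1+D/\delta)d^{p-1}$ vector queries.*

Below the threshold in part (a), a hidden bump in the style of Nemirovski and Yudin [12] gives the following bound. It is proved in Appendix B.

**Proposition 2.3.** *Fix $D,L,L_2>0$, $\eta\in(0,1)$, and a sufficiently small $r$. On the class of Proposition 2.2(a), an $(r,(1-\eta)Lr^3/6)$-local minimum costs $e^{\Omega(d)}$ queries.*

That example relies on a jump in the third derivative. Our first theorem, with $p=3$, shows that the threshold stays in the same place for smooth functions.

> **Theorem 1.** *Fix $p\ge3$ and $\eta\in(0,1)$. There are positive constants $c,C,r_0,D,B_2,B_3,\dots$, depending only on $p$ and $\eta$, with $B_p=1$, such that the following holds. Let $r\le r_0$ and $d\ge d_0(p,\eta,r)$. Consider the $C^\infty$ functions on $\mathbb R^d$ with*
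> $$f(0)-\inf f\le D\quad\text{and}\quad\|\nabla^jf\|\le B_j\ \text{ for all }j\ge2 .$$
> *On this class, an $(r,(1-\eta)r^p/p!)$-local minimum costs*
> - *between $c\,r^{6p}d^p$ and $Cr^{-p}d^p$ scalar queries, and*
> - *between $c\,r^{6p}d^{p-1}$ and $Cr^{-p}d^{p-1}$ vector queries.*

At the natural accuracy of a $p$-th order method, we determine the dependence on every parameter.

> **Theorem 2.** *Fix $p\ge3$, let $K=D/(Mr^{p+1})$, and suppose $C\le K\le c\,d/\log d$. Consider the $C^{p+1}$ functions on $\mathbb R^d$ with $f(0)-\inf f\le D$ and $\|\nabla^{p+1}f\|\le M$. On this class, an $(r,Mr^{p+1})$-local minimum costs*
> $$\Theta(Kd^p)\text{ scalar queries}\quad\text{and}\quad\Theta(Kd^{p-1})\text{ vector queries},$$
> *with constants depending only on $p$.*

The hard functions for Theorem 2 are $C^\infty$ and satisfy $\|\nabla^jf\|\le C_{p,j}Mr^{p+1-j}$ for every $j\ge2$. In particular, they meet the assumptions of [1].

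Our upper bounds count queries only, since they minimize a non-convex polynomial exactly. The powers of $r$ in Theorem 1 do not match. The lower bounds do not apply to algorithms that inspect a circuit computing $f$.

**Known Tools.** We use the following standard results.

**Fact 2.4** (Gaussian space [7, 9]).

*(a) If $Y$ has density $h$ with respect to $N(0,1)$, its relative entropy from $N(0,1)$ is at most $\frac12\mathbb E[(h'(Y)/h(Y))^2]$.*

*(b) A degree-$k$ polynomial $G$ in independent standard Gaussians satisfies $\|G\|_{L^q}\le q^{k/2}\|G\|_{L^2}$ for $q\ge2$.*

*(c) If $W\in(\mathbb R^n)^{\otimes p}$ has independent $N(0,1)$ entries, then $\|W\|\le C_W\sqrt n$ with probability at least $1-e^{-n}$, where $C_W\ge1$ depends only on $p$. This follows from a union bound over a net.*

**Fact 2.5** (Spheres). *Let $n\ge4$.*

*(a) (Talagrand's inequality; see [15].) Any law $\mu$ on a product of copies of $S^{n-1}$ can be coupled with the uniform law $\sigma$ so that the expected squared Euclidean distance is at most $\frac4n\mathrm{KL}(\mu\|\sigma)$.*

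*(b) For $\xi$ uniform on $S^{n-1}$, a unit vector $v$ and a matrix $\mathbf B$,*
$$\Pr[|\langle\xi,v\rangle|\ge s]\le2e^{-ns^2/2}\quad\text{and}\quad\mathrm{Var}(\xi^\top\mathbf B\xi)\le2\|\mathbf B\|_F^2/n^2 .$$

# 3 Our Lower Bound for Spiked Tensors

Let $u_1,\dots,u_p$ be independent uniform unit vectors in $\mathbb R^n$, and let $W$ be an independent tensor of standard Gaussians. For $\Gamma\ge1$, put
$$U=u_1\otimes\cdots\otimes u_p,\qquad T=U+\frac{W}{\Gamma\sqrt n}. \tag{3.1}$$
A *measurement* names an arbitrary tensor $A$ and returns $\langle A,T\rangle$.

> **Theorem 3.** *Let $p\ge3$ and $n/\log n\ge C\Gamma^4$. Suppose an algorithm makes $N\le c\,n^p/\Gamma^6$ adaptive measurements, and let $\mathbf P$ be the orthogonal projector onto their span. Then $\|\mathbf PU\|_F\le\Gamma^{-3}$ with probability at least $0.9$.*

By Fact 2.4(c), the noise has norm at most $C_W/\Gamma$ with high probability. For large $\Gamma$, any rank-one unit tensor that approximately maximizes $\langle\cdot,T\rangle$ is therefore correlated with $U$. Counting the output as one more measurement, we conclude that maximizing a $p$-linear form to within any constant factor takes $\Omega(n^p)$ measurements. For $p=2$, the power method needs only $O(n\log n)$.

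**Roadmap.** Sections 4 and 5 derive Theorems 1 and 2 from Theorem 3. Sections 6 and 7 each prove one main lemma, and Theorem 3 follows at the end of Section 7.

# 4 Theorem 3 implies Theorem 1

The upper bounds follow from Proposition 2.2(b) with $M=B_{p+1}$, once $r_0$ is small. We prove the lower bound, assuming $r_0\le\eta/16$.

Let $n=\lfloor d/p\rfloor$, and let $x_1,\dots,x_p\in\mathbb R^n$ be disjoint blocks of coordinates of $x\in\mathbb R^d$. For a tensor $A$, define
$$s_A(x)=\frac{p^{p/2}}{p!}\langle A,x_1\otimes\cdots\otimes x_p\rangle .$$
The maximum of $|s_A|$ on the unit sphere is $\|A\|/p!$, so $\|\nabla^ps_A\|=\|A\|$.

For $\Lambda\ge1$, let $R=e^\Lambda$ and $\chi(x)=1-\phi(\Lambda^{-1}\log\|x\|)$. This cutoff equals $1$ on the unit ball and vanishes outside radius $R$. For $j\ge1$ it satisfies $\|\nabla^j\chi(x)\|\le C_j/(\Lambda\|x\|^j)$. Since $\|\nabla^js_A(x)\|\le\|A\|\|x\|^{p-j}$ for $j\le p$, the product rule gives
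$$\|\nabla^p(\chi s_A)\|\le(1+C/\Lambda)\|A\| . \tag{4.1}$$
Fix $\Lambda$ so that $C/\Lambda\le\eta/8$, and set
$$\delta_0=\frac{r^p}{p!},\qquad\gamma=\frac{\eta\delta_0}{2r^2},\qquad\Gamma=\frac{16C_W}{\eta}\Big(\frac Rr\Big)^p .$$
With $T$ as in (3.1), the hard function is
$$f=\Big(1-\frac\eta4\Big)F_T,\qquad\text{where}\quad F_A(x)=\frac\gamma2\|x\|^2-\chi(x)s_A(x) .$$

Suppose $\|W\|\le C_W\sqrt n$. Then $\|T\|\le1+\eta/16$, and (4.1) gives $\|\nabla^pf\|\le1$. The initial gap and the other derivatives of order $j\ge2$ have bounds that depend only on $p,\eta,j$. These bounds define $D$ and $B_j$. Moreover,
$$|F_T-F_U|\le\frac{C_WR^p}{\Gamma\,p!}=\frac{\eta\delta_0}{16}\quad\text{everywhere.} \tag{4.2}$$

**Lemma 4.1.** *If $|s_U(x)|\le\Gamma^{-3}\|x\|^p/p!$, then some step of length $r$ from $x$ decreases $F_U$ by at least $(1-\eta/4)\delta_0$.*

*Proof.* Suppose first that $\|x\|\le1/2$, so that $\chi=1$ within distance $r$ of $x$. Draw signs $e_1,\dots,e_p$ uniformly subject to $\prod_ie_i=1$, and let $h$ have blocks $re_iu_i/\sqrt p$. The product of any nonempty proper subset of the signs has mean zero. Hence $\mathbb Eh=0$ and $\mathbb Es_U(x+h)=s_U(x)+\delta_0$. The expected change in $F_U$ is therefore $\gamma r^2/2-\delta_0=-(1-\eta/4)\delta_0$.

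If $\|x\|>1/2$, move a distance $r$ toward the origin. The quadratic term drops by at least $\gamma r/4=\eta\delta_0/(8r)\ge2\delta_0$. By homogeneity, $|\chi s_U|\le\Gamma^{-3}R^p/p!\le\delta_0/16$ along the whole ray through $x$. So $F_U$ drops by at least $\delta_0$. $\square$

*Proof of Theorem 1 from Theorem 3.* The function $f$ is affine in $T$, so one measurement answers each scalar query. When the algorithm outputs $x$, we also measure $x_1\otimes\cdots\otimes x_p$.

If there are at most $cn^p/\Gamma^6$ measurements in total, Theorem 3 shows that $x$ satisfies the hypothesis of Lemma 4.1 with probability at least $0.9$. On this event and the event $\|W\|\le C_W\sqrt n$, inequality (4.2) shows that some step decreases $f$ by at least
$$(1-\eta/4)(1-3\eta/8)\,\delta_0>(1-\eta)\delta_0 .$$
Thus the algorithm fails on a member of the class with probability at least $0.9-e^{-n}$. Finally, $n^p/\Gamma^6\ge c(p,\eta)\,r^{6p}d^p$. $\square$

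# 5 Theorem 3 implies Theorem 2

The upper bounds again follow from Proposition 2.2(b). For the lower bound we build a function with $S=\Theta(K)$ stages, each of which requires finding a new spike.

## 5.1 The Hard Function

Split the coordinates into blocks $x_1,\dots,x_p\in\mathbb R^n$ and $y_1,\dots,y_S\in\mathbb R^m$, where $n=\lfloor d/(2p)\rfloor$ and $m=\lfloor d/(2S)\rfloor$. Leftover coordinates are ignored. For a block $v$, define
$$\rho(v)=\frac{v}{\|v\|}\int_0^{\|v\|}\phi(4-s)\,ds,\qquad\psi(v)=\int_0^{\|v\|}\phi(s-1)\,ds .$$
Then $\|\rho(v)\|\le4$, and $\rho(v)=v$ when $\|v\|\le3$. The function $\psi$ vanishes on the unit ball, is nondecreasing in $\|v\|$, and has slope $1$ beyond radius $2$. All derivatives of positive order of $\rho$ and $\psi$ have dimension-free bounds.

Draw independent copies $(U_k,W_k,T_k)$ of (3.1) and independent uniform unit vectors $w_k\in\mathbb R^m$, for $k=1,\dots,S$. The constant $\Gamma\ge C_W$ is chosen in Section 5.2. Write
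$$X=\rho(x_1)\otimes\cdots\otimes\rho(x_p),\qquad s_k=\langle U_k,X\rangle,\qquad t_k=\langle w_k,\rho(y_k)\rangle\in[-4,4],$$
and define
$$\pi_k=\phi\Big(1-\sum_{j<k}\phi(4-8t_j)^2\Big),\qquad\alpha_k=\pi_k\,\phi(3-8t_k),$$
$$b_k=\langle T_k,X\rangle+(t_k+4)\,\phi(2^{p+1}s_k-1),\qquad\omega(t)=t\,\phi(16t-1).$$
Our function is
$$F=C_2\sum_{\text{blocks }v}\psi(v)-\sum_{k=1}^S\big(C_1\omega(t_k)+\alpha_kb_k\big). \tag{5.1}$$
The gate $\alpha_k$ selects the current stage. The second term of $b_k$ reveals $w_k$, but only at points correlated with $U_k$. Note that $\omega$ is nondecreasing, vanishes for $t\le1/16$, and has slope $1$ for $t\ge1/8$.

Let $F^\circ$ be the function (5.1) with each $T_k$ replaced by $U_k$. Let $\mathcal E$ be the event that $\|W_k\|\le C_W\sqrt n$ for all $k$.

The gate $\alpha_k$ vanishes with all its derivatives unless $t_k<3/8$ and $t_j>3/8$ for all $j<k$. At any point, at most one $k$ meets this condition. Hence the partial derivatives of $\sum_k\alpha_kb_k$ in the scalars $t_j$ are bounded by a constant in $F^\circ$. We choose $C_1$ to exceed this constant by $1$. The second sum in $F^\circ$ is then $C$-Lipschitz in each single block, and we choose $C_2$ to exceed that constant by $1$.

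**Claim 5.1.** *On $\mathcal E$, we have $F(0)-\inf F\le CS$ and $|F-F^\circ|\le4^pC_W/\Gamma$. Also $\|\nabla^jF\|\le C_{p,j}$ for every $j\ge2$. The constants do not depend on $\Gamma$, $S$ or $d$.*

*Proof.* We have $F(0)=0$, $|\omega(t_k)|\le4$, $\|X\|_F\le4^p$ and $\|T_k\|\le2$. Since at most one gate is nonzero, the first two bounds follow.

For the third, a sum of functions of separate blocks inherits their derivative bounds at every order $j\ge2$. This covers the terms involving $\psi$ and $\omega$. The function $\pi_k$ is the composition of $v\mapsto\phi(1-\|v\|^2)$ with the block-separable map $y\mapsto(\phi(4-8t_j))_{j<k}$. Both have dimension-free derivative bounds at every positive order. So does $b_k$, because $\|T_k\|\le2$. Only one product $\alpha_kb_k$ contributes at any point. $\square$

**Lemma 5.2.** *Let $0<a\le1/8$. From any point with $t_S\le1/2$, some step of length at most $3pa$ decreases $F^\circ$ by at least $a^p$.*

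*Proof.* If a block has norm above $3$, shortening it by $a$ decreases $F^\circ$ by at least $a$, by the choice of $C_2$. So assume that every block has norm at most $3$.

We use two kinds of moves on a block $v=tw+v_\perp$, where $w$ is a unit vector and $v_\perp\perp w$.

- If $|t|>1/2$, move $t$ toward zero by $a$.
- If $|t|\le1/2$, change $t$ by either $+a$ or $-a$. If $\|v_\perp\|>1/2$, also shorten $v_\perp$ by $2a$.

In the second kind of move, either the new squared norm is at most $(5/8)^2+1/4<1$, or the squared norm changes by at most $a+a^2-2a+4a^2\le0$. So every move has length at most $3a$ and ends at norm at most $\max\{1,\|v\|\}$. In particular, $\psi$ does not increase and $\rho$ is still the identity at the endpoint. Any value $t\le1/2$ can be raised by $a$ in this way.

If some $t_j$ lies in $[1/8,1/2]$, raise it by $a$. By the choice of $C_1$, this decreases $F^\circ$ by at least $a$.

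Otherwise, let $k$ be the first index with $t_k<1/8$, which exists because $t_S\le1/2$. Then $\alpha_k=1$ and all other gates vanish. This remains true as long as $t_k\le1/4$. If $s_k\ge2^{-p}$, raising $t_k$ by $a$ increases $b_k$ by $a$, and we are done.

It remains to treat $s_k<2^{-p}$. In $F^\circ$, the term $b_k$ is a function of $s_k$ with slope at least $1$, so it suffices to raise $s_k$ by $a^p$. Write $s_k=z_1\cdots z_p$, where $z_i$ is the inner product of $x_i$ with the $i$-th factor of $U_k$. Let $J=\{i:|z_i|\le1/2\}$.

- If $J$ is empty, then $|s_k|>2^{-p}$, so $s_k<0$. Moving $z_1$ toward zero gains at least $2^{1-p}a\ge a^p$.
- If $J$ is nonempty, replace $z_i$ by $z_i+ae_i$ for $i\in J$. Draw the signs uniformly subject to $\prod_{i\in J}e_i=\operatorname{sign}\prod_{i\notin J}z_i$. The expected gain is $a^{|J|}\prod_{i\notin J}|z_i|\ge a^p$, so some choice of signs works. $\square$

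## 5.2 Putting the Stages Together

Let $B=C_{p,p+1}$ be the constant in Claim 5.1, and set
$$a=\min\Big\{\frac18,\ \frac1{4B(3p)^{p+1}}\Big\},\qquad\Gamma=\frac{4^{p+1}C_W}{a^p},\qquad\ell=\frac r{3pa},\qquad f(\cdot)=\frac{M\ell^{p+1}}{B}F(\cdot/\ell).$$
On $\mathcal E$ we have $\|\nabla^{p+1}f\|\le M$, and the initial gap is at most $C'SMr^{p+1}$. We take $S=\lfloor K/C'\rfloor$, so that $f$ belongs to the class.

On $\mathcal E$ we also have $|F-F^\circ|\le a^p/4$. By Lemma 5.2, from any point with $t_S\le1/2$, some step of length at most $r$ decreases $f$ by at least
$$\frac{M\ell^{p+1}a^p}{2B}\ge2Mr^{p+1}.$$
A successful algorithm must therefore output a point with $t_S>1/2$. Since $\Pr[\mathcal E]\ge1-Se^{-n}\ge0.95$, the following lemma completes the proof of Theorem 2.

**Lemma 5.3.** *Let $N=\lfloor cn^p/(2\Gamma^6)\rfloor$, with $c$ from Theorem 3. Suppose an algorithm makes at most $SN/2$ scalar queries to $F$, where its output counts as a final query. Then the output has $t_S<1/16$ with probability at least $0.75$.*

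*Proof.* We define an auxiliary run that proceeds in stages $k=1,\dots,S$. In stage $k$, queries are answered from
$$F_k=C_2\sum_v\psi(v)-\sum_{j<k}\big(C_1\omega(t_j)+\alpha_jb_j\big)-\pi_kb_k .$$
The stage ends with the first of its queries whose point has $s_k\ge2^{-p-1}$. The auxiliary run stops if stage $S$ ends.

*The auxiliary run usually agrees with the real run.* If $t_j<1/16$ for all $j\ge k$, then $F=F_k$ in a neighborhood of the point. In the auxiliary run, no answer before the last query of stage $j$ involves $w_j$. So the points queried in stages $1,\dots,j$ are independent of $w_j$.

By Fact 2.5(b), the probability that $t_j\ge1/16$ at one of these points, for some $j$, is at most $S^2Ne^{-m/8192}$. This is at most $0.05$, because $K\le cd/\log d$ makes $m$ a large multiple of $\log d$. Outside this event, the two runs agree for as long as the auxiliary run lasts, and all its points have $t_S<1/16$.

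*Each stage is usually long.* Condition on all the vectors $w_j$ and on $(U_j,W_j)$ for $j<k$. This determines the auxiliary run up to the start of stage $k$.

Simulate up to $N$ further queries using $F_k$ with the second term of $b_k$ deleted. Each answer is a known number plus one measurement of $T_k$. For each query, also measure the tensor $X$ at its point. By Theorem 3, with probability at least $0.9$, all these points satisfy
$$|s_k|\le4^p\Gamma^{-3}<2^{-p-1}.$$
In that case the deleted term vanishes near each of them, the simulation is exact, and stage $k$ does not end within its first $N$ queries.

Call a stage *short* if it ends within its first $N$ queries. The expected number of short stages is at most $S/10$. All $S$ stages can end within the budget only if at least $S/2$ of them are short. By Markov's inequality this has probability at most $0.2$. Adding the two exceptional probabilities proves the lemma. $\square$

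# 6 The Transcript Says Little About a Single Factor

We now turn to Theorem 3. We may assume that the algorithm is deterministic. By Gram–Schmidt and padding, we may also assume that it makes exactly $N$ orthonormal measurements $A_1,\dots,A_N$.

Put $\beta=\Gamma\sqrt n$ and $u=(u_1,\dots,u_p)$. After rescaling, the answers are $\beta\langle A_t,U\rangle+g_t$, where $g_t=\langle A_t,W\rangle$. The $g_t$ are independent standard Gaussians, and they are independent of $u$.

Fix a number $V$ with
$$\max\{2,\log(N+1)\}\le V\le n/2 . \tag{6.1}$$
Let $\tau$ be the first $t$ for which $\beta^2\sum_{j\le t}\langle A_j,U\rangle^2>V$, or $N+1$ if there is none. In the *truncated experiment*, the algorithm instead receives
$$Y_t=\theta_t+g_t,\qquad\text{where}\quad\theta_t=\beta\langle A_t,U\rangle\,\mathbf 1\{t<\tau\}.$$
Here $\theta_t$ is a function of $u$ and $Y_{<t}$, and $\sum_t\theta_t^2\le V$ always.

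When driven by the same $u$ and $g$, the two experiments give the same answers before time $\tau$. So $\tau$ has the same law in both. In each experiment,
$$\tau\le N\iff\|\mathbf PU\|_F>\sqrt V/\beta . \tag{6.2}$$
From now on we work in the truncated experiment, with transcript $Y=(Y_1,\dots,Y_N)$.

**Main Lemma 1.** *We have $I(u;Y)\le V/2$. For each $i$, we have $I(u_i;Y)\le4\beta^2(2V/n)^{p-1}$.*

*Proof.* Let $\mathbb P_0$ be the law under which $Y$ is standard Gaussian and independent of $u$. The density of the truncated experiment with respect to $\mathbb P_0$ is
$$\mathcal L=\exp\Big(\sum_t\theta_tY_t-\tfrac12\sum_t\theta_t^2\Big).$$
This gives the first bound, since $I(u;Y)\le\mathbb E\log\mathcal L=\frac12\mathbb E\sum_t\theta_t^2\le V/2$.

For $q\ge1$, the variable $\exp(q\sum_t\theta_tY_t-\frac{q^2}2\sum_t\theta_t^2)$ has mean one under $\mathbb P_0$. Therefore
$$\|\mathcal L\|_{L^q(\mathbb P_0)}\le e^{(q-1)V/2}. \tag{6.3}$$

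The argument for the second bound is the same for every $i$, so take $i=1$. Put
$$U'=u_2\otimes\cdots\otimes u_p,\qquad\Xi=\mathbb E[U'\mid u_1,Y,\tau].$$
The bound follows from the next two claims, because $e^2/2\le4$. $\square$

**Claim 6.1.** $I(u_1;Y)\le\frac12\beta^2\,\mathbb E\|\Xi\|_F^2$.

*Proof.* The mutual information is at most the expected relative entropy of the law of $Y$ given $u_1$ from $N(0,\mathbf I)$. We apply the chain rule to this relative entropy.

Given $u_1$ and $Y_{<t}$, the density of $Y_t$ with respect to $N(0,1)$ is
$$h(y)=\mathbb E\big[e^{\theta_ty-\theta_t^2/2}\mid u_1,Y_{<t}\big].$$
By Bayes' rule, $h'(Y_t)/h(Y_t)=\mathbb E[\theta_t\mid u_1,Y_{\le t}]$. Fact 2.4(a) and Jensen's inequality give
$$I(u_1;Y)\le\frac12\sum_t\mathbb E\big(\mathbb E[\theta_t\mid u_1,Y_{\le t}]\big)^2\le\frac12\sum_t\mathbb E\big(\mathbb E[\theta_t\mid u_1,Y,\tau]\big)^2 .$$
The last conditional expectation equals $\beta\,\mathbf 1\{t<\tau\}\langle A_t,u_1\otimes\Xi\rangle$. Since the $A_t$ are orthonormal, the squares sum to at most $\beta^2\|\Xi\|_F^2$. $\square$

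The next claim adapts the proof of the level-$k$ inequalities of Boolean analysis [14].

**Claim 6.2.** $\mathbb E\|\Xi\|_F^2\le e^2(2V/n)^{p-1}$.

*Proof.* Write $\Xi=\|\Xi\|_F\,E_\tau$, where $E_1,\dots,E_{N+1}$ are tensors of unit Frobenius norm that depend only on $(u_1,Y)$. Then $\|\Xi\|_F=\mathbb E[\langle E_\tau,U'\rangle\mid u_1,Y,\tau]$. By Jensen's inequality,
$$\mathbb E\|\Xi\|_F^2\le\mathbb EZ,\qquad\text{where}\quad Z=\max_j\langle E_j,U'\rangle^2 .$$

Under $\mathbb P_0$, the tensor $U'$ is independent of the $E_j$. For a fixed $E$ of unit Frobenius norm, we claim that
$$\|\langle E,U'\rangle\|_{L^{2V}}\le(2V/n)^{(p-1)/2}.$$
To see this, multiply each $u_i$ by an independent copy of the length of a standard Gaussian vector in $\mathbb R^n$. The result is a Gaussian polynomial of degree $p-1$ with $L^2$ norm $1$, so Fact 2.4(b) applies. Each length has $L^{2V}$ norm at least $\sqrt n$, and these norms factor out by independence.

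Consequently $\|Z\|_{L^V(\mathbb P_0)}\le(N+1)^{1/V}(2V/n)^{p-1}$. Hölder's inequality, (6.3) with $q=V/(V-1)$, and (6.1) now give
$$\mathbb EZ=\mathbb E_0[\mathcal LZ]\le e^{V/(2V-2)}(N+1)^{1/V}(2V/n)^{p-1}\le e^2(2V/n)^{p-1}.\qquad\square$$

# 7 From Information to Overlap

The second main lemma holds for any observation $Y$. Information about a single factor enters the bound under a square root, whereas joint information enters linearly.

**Main Lemma 2.** *Let $u$ be uniform on $(S^{n-1})^p$ and jointly distributed with $Y$. Let $\mathbf P$ be an orthogonal projector of rank $N$ determined by $Y$. Then*
$$\mathbb E\|\mathbf PU\|_F\le C\left(\sqrt{\frac N{n^p}}+\max_i\sqrt{\frac{I(u_i;Y)}n}+\frac{I(u;Y)}n\right).$$

*Proof.* Write $\nu=N/n^p$, $\kappa=I(u;Y)/n$ and $\kappa_i=I(u_i;Y)/n$.

Apply Fact 2.5(a) to the law of $u$ given $Y$. This yields $\xi=(\xi_1,\dots,\xi_p)$, uniform and independent of $Y$, such that the differences $\Delta_i=u_i-\xi_i$ satisfy
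$$\mathbb E\sum_i\|\Delta_i\|^2\le4\kappa .$$
Applying it to each marginal yields unit vectors $\zeta_i$, each uniform and independent of $Y$, with $\mathbb E\|u_i-\zeta_i\|^2\le4\kappa_i$.

We expand $U=\bigotimes_i(\xi_i+\Delta_i)$ and group the terms by their number of factors $\Delta_i$.

*No such factor.* Since $\xi$ is independent of $\mathbf P$, we have $\mathbb E\|\mathbf P(\xi_1\otimes\cdots\otimes\xi_p)\|_F^2=\nu$. This term contributes at most $\sqrt\nu$.

*At least two such factors.* Since $\|\Delta_i\|\le2$, these terms have total norm at most $C\sum_i\|\Delta_i\|^2$. They contribute at most $C\kappa$.

*Exactly one such factor.* Define the symmetric $n\times n$ matrix $\mathbf Q_i$ by
$$v^\top\mathbf Q_iv=\|\mathbf P(\xi_1\otimes\cdots\otimes v\otimes\cdots\otimes\xi_p)\|_F^2,$$
with $v$ in position $i$. Let $\bar{\mathbf Q}_i=\mathbb E[\mathbf Q_i\mid Y]$. Then $0\preceq\bar{\mathbf Q}_i\preceq\mathbf I$ and $\operatorname{tr}\bar{\mathbf Q}_i=n\nu$. The norm of the $i$-th term is
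$$\sqrt{\Delta_i^\top\mathbf Q_i\Delta_i}\le\sqrt{\Delta_i^\top\bar{\mathbf Q}_i\Delta_i}+\|\Delta_i\|\,\|\mathbf Q_i-\bar{\mathbf Q}_i\|_F^{1/2}. \tag{7.1}$$

For the first part of (7.1), write $\Delta_i=(u_i-\zeta_i)+\zeta_i-\xi_i$. Each of $\zeta_i$ and $\xi_i$ is independent of $\bar{\mathbf Q}_i$, so
$$\mathbb E\,\Delta_i^\top\bar{\mathbf Q}_i\Delta_i\le3(4\kappa_i+2\nu).$$

For the second part, fix $Y$, an index $l\ne i$, and all $\xi_j$ with $j\notin\{i,l\}$. Compressing $\mathbf P$ to the two free positions gives an $n^2\times n^2$ matrix $\mathbf H$ with $0\preceq\mathbf H\preceq\mathbf I$. Each entry of $\mathbf Q_i$ is the quadratic form in $\xi_l$ given by one $n\times n$ block of $\mathbf H$. By Fact 2.5(b), the variances of these entries over $\xi_l$ sum to at most
$$2\|\mathbf H\|_F^2/n^2\le2\operatorname{tr}\mathbf H/n^2 .$$
Averaging over the remaining $\xi_j$ gives $\mathbb E\operatorname{tr}\mathbf H=n^2\nu$. The Efron–Stein inequality [6] bounds a variance by the sum of its expected one-variable conditional variances. Applied to each entry, it gives
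$$\mathbb E\|\mathbf Q_i-\bar{\mathbf Q}_i\|_F^2\le2p\nu .$$
By Hölder's inequality, the second part of (7.1) has mean at most
$$(4\kappa)^{1/2}(2p\nu)^{1/4}\le C(\kappa+\sqrt\nu).$$
Adding the three groups proves the lemma. $\square$

**Final Proof of Theorem 3.** Let $\iota=c_0/\Gamma^4$ for a small constant $c_0\le1/2$, and take $V=\iota n$. Choose $c=c_0^2$ in Theorem 3, so that $\sqrt{N/n^p}\le\Gamma\iota$. The assumption $n/\log n\ge C\Gamma^4$, with $C$ large in terms of $c_0$ and $p$, ensures (6.1).

Because $p\ge3$, Main Lemma 1 gives
$$\frac{I(u;Y)}n\le\frac\iota2\quad\text{and}\quad\frac{I(u_i;Y)}n\le4\Gamma^2(2\iota)^{p-1}\le16\Gamma^2\iota^2 .$$
Main Lemma 2 then gives $\mathbb E\|\mathbf PU\|_F\le C'\Gamma\iota$, where $C'$ does not depend on $c_0$. By (6.2) and Markov's inequality,
$$\Pr[\tau\le N]\le\frac{C'\Gamma\iota}{\sqrt\iota/\Gamma}=C'\sqrt{c_0},$$
which is at most $0.1$ for small $c_0$. The same probability bound holds in the original experiment. There, $\tau>N$ means $\|\mathbf PU\|_F\le\sqrt\iota/\Gamma\le\Gamma^{-3}$. $\square$

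# Appendix

## A Proof of Proposition 2.2

(a) By [1, Theorems 1 and 2], FastCubic reaches (1.1) with a number of vector queries that depends polylogarithmically on $d$ and on the gradient norms at its iterates. The objective never increases, so those norms are at most $\sqrt{2L_2D}$. Take $\varepsilon=\eta^2Lr^2/36$. For $\|h\|\le r$, Taylor's theorem gives
$$f(x)-f(x+h)\le\varepsilon r+\frac{\sqrt{L\varepsilon}\,r^2}2+\frac{Lr^3}6\le(1+\eta)\frac{Lr^3}6 .$$

(b) At the current point $x$, read all partial derivatives of orders $1,\dots,p$, using $O(d^p)$ scalar queries. The resulting Taylor polynomial approximates $f(x+h)-f(x)$ to within $\delta/5$ on $\|h\|\le r$.

With vector queries, interpolate $\nabla f$ by a polynomial map of degree $p-1$ at the $O(d^{p-1})$ points $x+\lambda\alpha$, where $\alpha\in\mathbb N^d$ and $|\alpha|\le p-1$. The data differ from those of the Taylor polynomial of $\nabla f$ by $O(M\lambda^p)$. So for $\lambda\le1$, each coefficient has error $O_{d,p}(M\lambda)$.

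In either model we obtain a polynomial $q(h)$ that approximates $f(x+h)-f(x)$ to within $\delta/4$ on the ball. If $\min_{\|h\|\le r}q(h)\ge-\delta/2$, then $x$ is an $(r,\delta)$-local minimum. Otherwise, moving to the minimizer decreases $f$ by at least $\delta/4$. This can happen at most $4D/\delta$ times. $\square$

## B Proof of Proposition 2.3

Take $p=3$ and $r\le\eta/16$, and use $\chi,R,\delta_0,\gamma$ from Section 4. Let $u$ be a uniform unit vector in $\mathbb R^d$, let $\sigma=\eta r/24$, and put
$$s(x)=\tfrac16(\langle u,x\rangle-\sigma)_+^3,\qquad F(x)=\tfrac\gamma2\|x\|^2-\chi(x)s(x),\qquad f=(1-\eta/4)F .$$
The computation behind (4.1) shows that $\nabla^2f$ is $1$-Lipschitz. The Hessian and the initial gap are bounded in terms of $\eta$ alone. Replacing $f$ by $L\ell^3f(\cdot/\ell)$ and $r$ by $\ell r$, for a small fixed $\ell$, accommodates any prescribed $L,L_2,D$. So it suffices to treat $f$.

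Run the algorithm for $Q$ queries on the quadratic part of $f$ alone. Its queries and output are then independent of $u$. By Fact 2.5(b), with probability at least
$$1-2(Q+1)e^{-d\sigma^2/(2R^2)},$$
every nonzero point $x$ among them satisfies $|\langle u,x\rangle|<\sigma\|x\|/R$. On this event, $\chi s$ vanishes near the origin and near the entire ray through each such point. Hence the run on $f$ is identical.

If the output has $\|x\|>1/2$, a step of length $r$ toward the origin decreases $F$ by at least $2\delta_0$, as in Lemma 4.1. If $\|x\|\le1/2$, the step $ru$ decreases $F$ by at least
$$\tfrac16(r-2\sigma)^3-\gamma r^2\ge(1-3\eta/4)\,\delta_0 .$$
In both cases $f$ decreases by more than $(1-\eta)\delta_0$. Success with probability $2/3$ therefore requires $Q=e^{\Omega(d)}$. $\square$
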